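\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\ri}{ri}
\allowdisplaybreaks

\title{A Distributed Algorithm for Convex Quadratically Constrained Quadratic Programs without Saddle Points:\\ Global Convergence and Exact Rates}
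\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PC$^2$PM algorithm of Chen and Liu solves convex quadratically constrained quadratic programs (QCQPs) by explicit, component-wise updates. Its convergence theorem assumes Slater's condition and the existence of an optimal solution. We remove both assumptions. On every convex QCQP, the constraint violations converge to the smallest shift that makes the problem feasible, and the objective values converge to the optimal value of the shifted problem. Whenever this value is finite, the entire primal sequence converges to an optimal solution of that problem. This holds even when the multipliers diverge, the step sizes tend to zero and the solution set is unbounded. We also determine the exact order of convergence on every solvable instance that has no Lagrange multiplier. From any starting point, the KKT residual of the last iterate is $\Theta(k^{-1/(3-2\gamma)})$, where $\gamma\in(0,1)$ is the H\"older exponent of the optimal value under relaxation of the constraints. When a multiplier exists, the same proof gives $O(1/k)$. The worst exponent over solvable problems with $m_1$ quadratic constraints is exactly $1/(3-2^{1-m_1})$. The results cover the original step-size rule, with one explicit restriction on a parameter that is needed only in the absence of saddle points.
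\end{abstract}

\section{Introduction}
The subject of this paper is the convex quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:P}
\begin{aligned}
\underset{x\in\X}{\text{minimize}}\quad & f(x):=g_0(x)\\
\text{subject to}\quad & g_i(x)\le 0,\quad i=1,\dots,m_1,\\
& g_i(x)=0,\quad i=m_1+1,\dots,m,
\end{aligned}
\end{equation}
where $g_i(x)=\frac12x^TP_ix+q_i^Tx+b_i$. Each $P_i$ is symmetric positive semidefinite, $P_i=0$ for $i>m_1$, and $\X\subset\R^n$ is a nonempty polyhedron, typically a box. In applications such as multiple kernel learning, the matrices can be too large to factorize or to keep on one machine. For this setting Chen and Liu \cite{ChenLiu}, building on \cite{ChenTeboulle}, proposed the predictor-corrector algorithm PC$^2$PM, which needs only matrix-vector products and has a closed-form step size. Their main theorem says that, under Slater's condition and the existence of an optimal solution, the iterates converge to a saddle point of the Lagrangian. They leave the rate of convergence open, and they study infeasible and unbounded problems by experiment.

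PC$^2$PM is the extragradient method \cite{Korpelevich} applied to the Lagrangian, and much is now known about it when a saddle point exists. Cai, Oikonomou and Zheng \cite{Cai} proved a last-iterate rate $O(k^{-1/2})$ for Lipschitz monotone problems. Shen and K{\i}l{\i}n\c{c}-Karzan \cite{Shen} obtained $o(k^{-1/2})$ with adaptive steps for locally Lipschitz problems, a class that includes \eqref{eq:P}. Linear rates for this and related methods are available under metric subregularity \cite{Aybat,Diaz} or strict complementarity \cite{Li}. Unlike a linear or quadratic program, however, a solvable QCQP need not have a saddle point: $\min\{x:x^2\le0\}$ has none.

Without a saddle point, splitting methods are usually studied as iterations of one fixed nonexpansive map \cite{Pazy}. This yields infeasibility certificates \cite{Applegate,Banjac} and information on objective values \cite{Ryu}. It does not apply to PC$^2$PM, whose step size must vanish as the multipliers of the quadratic constraints grow. Closest to our work is the analysis of the augmented Lagrangian method on the \emph{closest feasible problem}, carried out for quadratic programs in \cite{Chiche} and for convex programs in \cite{DaiZhang,Andrews}. That method solves a subproblem at each iteration. For inequality-constrained convex programs, Andrews, Carpentier and Taylor \cite{Andrews} obtain convergence to the solutions of the closest feasible problem when the objective and the constraints have no common recession direction; they also give upper bounds on rates. For strongly convex objectives, Lu, Su and Tan \cite{LuSuTan} find exact orders of the Uzawa and augmented Lagrangian methods on a family of model problems without multipliers.

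We strengthen the theorem of \cite{ChenLiu} in two ways. (i) Theorem~\ref{thm:global} describes the iterates on \emph{every} convex QCQP. In particular, the whole primal sequence converges whenever the closest feasible problem has a finite value. No constraint qualification, feasibility, boundedness or strong convexity is assumed. (ii) Theorem~\ref{thm:rate} gives a last-iterate rate on every solvable instance. When no multiplier exists, it gives a matching lower bound for each instance and each starting point. To our knowledge, neither result was known for an explicit primal-dual method on general convex QCQPs.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} contains the convergence analysis. Section~\ref{sec:imp} discusses stopping and detection tests, Section~\ref{sec:worst} identifies the worst instances, and Section~\ref{sec:concl} concludes. The step-size rule and the longer proofs are in the appendices.

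\section{Algorithm Description}\label{sec:alg}
\subsection{PC$^2$PM Algorithm}
Let $g=(g_1,\dots,g_m)$, and let $K=\R_-^{m_1}\times\{0\}$ and $\Lambda=\R_+^{m_1}\times\R^{m-m_1}$, which are polar cones. For $z=(x,\lambda)\in\Z:=\X\times\Lambda$, define
\[
\cL(x,\lambda)=f(x)+\ip{\lambda}{g(x)},\qquad F(z)=\big(\nabla_x\cL(x,\lambda),\,-g(x)\big),\qquad H(\lambda)=P_0+\sum_{i=1}^{m_1}\lambda_iP_i .
\]
We write $\Pi$ for Euclidean projections and $\cN$ for normal cones. Superscripts $x$ and $\lambda$ denote the two blocks of a vector. Starting from any $z_0\in\Z$, the algorithm computes
\begin{equation}\label{eq:alg}
\begin{aligned}
&\text{predictor:}& w_k=(y_k,\mu_k)&=\Pi_\Z\big(z_k-\rho_kF(z_k)\big),\\
&\text{corrector:}& z_{k+1}=(x_{k+1},\lambda_{k+1})&=\Pi_\Z\big(z_k-\rho_kF(w_k)\big),
\end{aligned}
\end{equation}
with step sizes $\rho_k>0$. This is Algorithm~1 of \cite{ChenLiu}, with its two primal blocks merged into $x$ and its two dual blocks merged into $\lambda$.

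Since $\cL$ is quadratic in $x$ and affine in $\lambda$, we have
\begin{equation}\label{eq:gap}
\ip{F(z)}{z-z'}=\cL(x,\lambda')-\cL(x',\lambda)+\tfrac12(x-x')^TH(\lambda)(x-x').
\end{equation}
Adding the same identity with $z$ and $z'$ exchanged gives, for $z,z'\in\Z$,
\begin{equation}\label{eq:mono}
\ip{F(z)-F(z')}{z-z'}\ge\tfrac12(x-x')^TH(\lambda)(x-x')\ge0 .
\end{equation}
Hence $T:=F+\cN_\Z$ is maximal monotone \cite[Theorem~3]{RockSum}. Its zeros are the saddle points of $\cL$ on $\Z$. We measure accuracy by the KKT residual and the constraint violation,
\[
\res(z)=\dist(0,T(z)),\qquad \viol(x)=\dist(g(x),K)=\nm{\Pi_\Lambda(g(x))}.
\]
If $r\in T(z)$, complementarity and the convexity of $\cL(\cdot,\lambda)$ give
\begin{equation}\label{eq:r}
g(x)+r^\lambda\in K,\qquad f(x)-\ip{\lambda}{r^\lambda}=\cL(z)\le\cL(x',\lambda)+\ip{r^x}{x-x'}\quad\forall x'\in\X .
\end{equation}
In particular, $\viol(x)\le\res(z)$.

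\subsection{The Closest Feasible Problem}
The set of feasible shifts $\cD=\{s\in\R^m: g(x)-s\in K\text{ for some }x\in\X\}$ is nonempty and convex, and it is closed by Lemma~\ref{lem:closed} below. Let $s^*$ be its element of least norm. Following \cite{Chiche}, the closest feasible problem is
\begin{equation}\label{eq:Pstar}
f^*:=\inf\{f(x):x\in\X,\ g(x)-s^*\in K\}\in[-\infty,\infty).
\end{equation}
If \eqref{eq:P} is feasible, then $s^*=0$ and the two problems coincide. If $f^*$ is finite, the solution set $S$ of \eqref{eq:Pstar} is nonempty, again by Lemma~\ref{lem:closed}.

We list all constraints of \eqref{eq:Pstar} as $c_i(x)\le0$, $i\in\cI$. The list consists of $g_j-s_j^*$ for $j\le m_1$, of $\pm(g_j-s^*_j)$ for $j>m_1$, and of the affine functions that define $\X$. A \emph{descent ray} is a vector $h$ with
\[
P_0h=0,\quad q_0^Th<0,\qquad \nabla^2c_i\,h=0,\quad \nabla c_i(0)^Th\le0\quad(i\in\cI).
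\]
If a descent ray exists, then $f^*=-\infty$.

\section{Convergence Analysis}\label{sec:conv}
Our only assumption concerns the step sizes.

\begin{assumption}[Step Sizes]\label{as:step}
There are $\theta\in(0,1)$ and $\underline\rho,\bar\rho>0$ such that, for all large $k$,
\begin{align}
\rho_k\nm{F(w_k)-F(z_k)}&\le\theta\nm{w_k-z_k},\tag{S1}\label{S1}\\
\rho_k\nm{F(z_{k+1})-F(w_k)}&\le\theta\nm{z_{k+1}-w_k},\tag{S2}\label{S2}\\
\underline\rho/(1+\nm{z_k})&\le\rho_k\le\bar\rho.\tag{S3}\label{S3}
\end{align}
\end{assumption}

For the lower bounds, and only there, we also use the condition
\begin{equation}
\sup_k\rho_k\lambda_{k,i}<\infty,\qquad i=1,\dots,m_1.\tag{S4}\label{S4}
\end{equation}
Appendix~\ref{app:step} shows that the rule of \cite{ChenLiu} satisfies all four conditions if its parameter $\epsilon_3$ is below an explicit threshold, and for every choice of its parameters if a saddle point exists. All our conclusions are asymptotic, so we discard finitely many iterations and assume \eqref{S1}--\eqref{S3} for all $k\ge0$. The letters $C$ and $c$ denote positive constants that do not depend on $k$ and may change from line to line.

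Put $t_k=\sum_{j<k}\rho_j$, $r_0=F(z_0)$, and
\[
p_k=\frac{z_k-w_k}{\rho_k},\qquad d_k=\frac{z_k-z_{k+1}}{\rho_k},\qquad r_{k+1}=d_k+F(z_{k+1})-F(w_k).
\]
Let $R_k=\nm{r_k}$ and $\Delta_k=R_k^2-R_{k+1}^2$. By \eqref{eq:alg}, $d_k-F(w_k)\in\cN_\Z(z_{k+1})$. Thus $r_k\in T(z_k)$ and $\res(z_k)\le R_k$. In terms of the functions $c_i$, this inclusion gives
\begin{equation}\label{eq:kkt}
\nabla f(x_k)+\sum_{i\in\cI}\nu_{k,i}\nabla c_i(x_k)=r_k^x,\qquad
c_i(x_k)\le u_{k,i},\qquad \nu_{k,i}\big(c_i(x_k)-u_{k,i}\big)=0,
\end{equation}
with $\nu_k\ge0$. Here $\nu_{k,i}=\max\{\pm\lambda_{k,j},0\}$ and $u_{k,i}=\mp(r^\lambda_{k,j}+s_j^*)$ if $c_i=\pm(g_j-s_j^*)$. For the constraints of $\X$ we have $u_{k,i}=0$, and the $\nu_{k,i}$ are the coefficients of a vector in $\cN_\X(x_k)$.

We need three lemmas. The first is known \cite{LuoZhang}, and we include its short proof.

\begin{lemma}[Closedness]\label{lem:closed}
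Let $\phi_1,\dots,\phi_N$ be convex quadratic functions. If some sequence satisfies $\limsup_k\phi_i(x_k)\le0$ for all $i$, then some $x$ satisfies $\phi_i(x)\le0$ for all $i$.
\end{lemma}
\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. We may take $x_k$ orthogonal to the subspace of directions along which every $\phi_i$ is constant. Any cluster point of $(x_k)$ is a solution. If there is none, a subsequence of $x_k/\nm{x_k}$ tends to a unit vector $e$ with $\nabla^2\phi_i\,e=0$ and $\nabla\phi_i(0)^Te\le0$ for all $i$. By the orthogonality, the last inequality is strict for some $i$. Drop all such $i$, solve the remaining system by induction, and add a large multiple of $e$.
\end{proof}

In the second lemma, \eqref{eq:dist} is the classical extragradient estimate. Monotonicity of the residual is due to \cite{Cai}; see \cite{Shen} for the vector $r_k$ with locally chosen steps. We need the remainder terms in \eqref{eq:diss}, including the Hessian term.

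\begin{lemma}[One-Step Estimates]\label{lem:step}
If \eqref{S1} holds at iteration $k$, then $\nm{p_k}\le R_k$, $\nm{d_k-p_k}\le\theta\nm{p_k}$, and
\begin{equation}\label{eq:dist}
\nm{z_{k+1}-\hat z}^2\le\nm{z_k-\hat z}^2-\rho_k^2\delta_k-2\rho_k\ip{F(w_k)}{w_k-\hat z}\qquad\forall\hat z\in\Z,
\end{equation}
where $\delta_k=\nm{p_k}^2+\nm{d_k-p_k}^2-2\theta\nm{p_k}\nm{d_k-p_k}\ge(1-\theta^2)\nm{p_k}^2$. If \eqref{S2} holds at iteration $k$, then
\begin{equation}\label{eq:diss}
\Delta_k\ge\nm{r_k-p_k}^2+(1-\theta^2)\nm{d_k-p_k}^2+\rho_k(d_k^x)^TH(\lambda_k)d_k^x .
\end{equation}
\end{lemma}
\begin{proof}
Drop the index $k$, and write $+$ for $k+1$. The vectors $n=r-F(z)$, $n'=p-F(z)$ and $n^+=d-F(w)$ are normal to $\Z$ at $z$, $w$ and $z^+$, respectively. Therefore
\begin{equation}\label{eq:normals}
\ip np\ge0,\qquad\ip{n'}{d-p}\ge0,\qquad-\ip{n^+}{d}\ge0 .
\end{equation}
The first two claims follow from $z=\Pi_\Z(z+\rho n)$, the nonexpansiveness of $\Pi_\Z$, and \eqref{S1}. Next,
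\begin{align*}
\nm{z^+-\hat z}^2&=\nm{z-\hat z}^2-\rho^2\nm d^2-2\rho\ip{d}{z^+-\hat z},\\
\ip{d}{z^+-\hat z}&\ge\ip{F(w)}{z^+-\hat z}=\ip{F(w)}{w-\hat z}+\rho\ip{F(w)}{p-d}.
\end{align*}
By \eqref{S1} and \eqref{eq:normals}, $\ip{F(w)}{p-d}\ge\ip{p}{p-d}-\theta\nm p\nm{d-p}$. This proves \eqref{eq:dist}.

By \eqref{eq:mono}, $\ip{F(z)-F(z^+)}{d}\ge\frac\rho2(d^x)^TH(\lambda)d^x$. Add the three inequalities \eqref{eq:normals}, use $r^+=F(z^+)+n^+$, and multiply by two. The result is
\begin{align*}
\rho(d^x)^TH(\lambda)d^x&\le2\ip rp+2\ip p{d-p}-2\ip{r^+}d\\
&=\nm r^2-\nm{r^+}^2-\nm{r-p}^2-\nm{d-p}^2+\nm{r^+-d}^2 .
\end{align*}
Finally, \eqref{S2} says that $\nm{r^+-d}\le\theta\nm{d-p}$.
\end{proof}

Consequently $R_k$ is nonincreasing, $\Delta_k\to0$, and
\begin{equation}\label{eq:close}
\text{any two of }r_k,\ p_k,\ d_k,\ r_{k+1}\text{ are within distance }C\sqrt{\Delta_k}.
\end{equation}

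The third lemma concerns approximate KKT sequences, a notion studied in \cite{AHM}. Here neither $x_k$ nor $\nu_k$ is assumed bounded, and the products $\nu_{k,i}c_i(x_k)$ are not assumed small.

\begin{lemma}[Approximate KKT Sequences]\label{lem:akkt}
If \eqref{eq:kkt} holds with $u_k\to0$ and $r_k^x\to0$, then $f(x_k)\to f^*$. This includes the case $f^*=-\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:akkt}.\end{proof}

The closure of the range of a maximal monotone operator is convex \cite[Theorem~2.2, applied to the inverse]{Brezis}. Let $v$ be the least-norm element of the closure of the range of $T$. The next result holds even though $\rho_k$ may tend to zero.

\begin{proposition}[Limit of the Residual]\label{prop:limit}
Under Assumption~\ref{as:step}, $t_k\to\infty$, each of $r_k,p_k,d_k$ converges to $v$, and $z_k/t_k\to-v$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

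We can now state the first main result.

\begin{theorem}[Global Convergence]\label{thm:global}
Consider any convex QCQP \eqref{eq:P} and any $z_0\in\Z$, and let Assumption~\ref{as:step} hold.
\begin{enumerate}[label=(\roman*)]
\item We have $f(x_k)\to f^*$, $\Pi_\Lambda(g(x_k))\to s^*$ and $\lambda_k/t_k\to s^*$.
\item If $f^*>-\infty$, the whole sequence $(x_k)$ converges to an optimal solution of \eqref{eq:Pstar}. In particular, it converges to an optimal solution of \eqref{eq:P} whenever one exists.
\item The limit $\xi=\lim x_k/t_k$ exists, and $r_k\to-(\xi,s^*)$. If a descent ray exists, then $\xi$ is one; otherwise $\xi=0$.
\item If a saddle point exists, $(z_k)$ converges to one. If none exists and $f^*>-\infty$, then $\nm{\lambda_k}\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:global}.\end{proof}

The first sentence of (iv) contains the theorem of \cite{ChenLiu}. The argument used there is that the distance to a saddle point decreases, and it is not available for (ii). Instead, we show that the component of $x_k$ orthogonal to $S$ converges, and that the component parallel to $S$ eventually moves monotonically closer to each point of the relative interior $\ri S$.

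We turn to rates. For the rest of this section, \eqref{eq:P} is assumed to have an optimal solution.

\begin{definition}
For a closed ball $\B$ that contains an optimal solution in its interior, let
\[
\omega_\B(\varepsilon)=f^*-\min\{f(x):x\in\X\cap\B,\ \viol(x)\le\varepsilon\},\qquad\varepsilon\ge0 .
\]
The \emph{sensitivity exponent} of \eqref{eq:P} is the number $\gamma$ such that $\omega_\B(\varepsilon)=\Theta(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$. If $\omega_\B\equiv0$, we set $\gamma=1$.
\end{definition}

\begin{lemma}[Sensitivity Exponent]\label{lem:gamma}
The exponent $\gamma$ exists, lies in $(0,1]$, and does not depend on $\B$. It equals $1$ if and only if a saddle point exists. For each $\B$ there is $\kappa>0$ such that $\omega_\B(\varepsilon)\le\kappa\varepsilon^\gamma$ for all $\varepsilon\ge0$, and such that for every $\tau>0$ some $\hat\lambda_\tau\in\Lambda$ satisfies
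\begin{equation}\label{eq:approx}
\nm{\hat\lambda_\tau}\le\kappa\tau^{\gamma-1},\qquad\cL(x,\hat\lambda_\tau)\ge f^*-\kappa\tau^\gamma\quad\forall x\in\X\cap\B .
\end{equation}
\end{lemma}
\begin{proof}
The function $\omega_\B$ is bounded, concave, nondecreasing and semialgebraic. By compactness, it tends to $\omega_\B(0)=0$ as $\varepsilon\downarrow0$. To the right of $0$, a semialgebraic function either vanishes locally or is asymptotic to a nonzero multiple of a rational power \cite{DriesMiller}. By concavity, $\omega_\B\equiv0$ in the first case, and the power is at most $1$ in the second. This gives $\gamma$ and $\kappa$.

Let $x^*$ be an optimal solution in the interior of $\B$, and let $\B'$ be another such ball. For small $\eta\in(0,1)$ we have $x^*+\eta(\B'-x^*)\subset\B$, so $\omega_\B\ge\eta\,\omega_{\B'}$ by convexity of $f$ and $\viol$. By symmetry, $\gamma$ does not depend on the ball.

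Since $\varepsilon^\gamma\le\tau^\gamma+\tau^{\gamma-1}\varepsilon$, every $x\in\X\cap\B$ satisfies
\[
f^*-\kappa\tau^\gamma\le f(x)+\kappa\tau^{\gamma-1}\viol(x)=\max\{\cL(x,\lambda):\lambda\in\Lambda,\ \nm\lambda\le\kappa\tau^{\gamma-1}\}.
\]
The minimax theorem gives \eqref{eq:approx}. If $\gamma=1$, let $\lambda^*$ be a cluster point of $\hat\lambda_\tau$ as $\tau\downarrow0$. Then $\cL(x,\lambda^*)\ge f^*\ge\cL(x^*,\lambda)$ for all $x\in\X\cap\B$ and $\lambda\in\Lambda$. By convexity this extends to all $x\in\X$, so $(x^*,\lambda^*)$ is a saddle point. Conversely, a saddle point gives $\omega_\B(\varepsilon)\le\nm{\lambda^*}\varepsilon$.
\end{proof}

The key to the rate is that the Lagrangian values $\cL_k=\cL(z_k)$ increase as in a dual gradient method, up to terms controlled by the decrease of the residual.

\begin{proposition}[Ascent Inequality]\label{prop:ascent}
Let Assumption~\ref{as:step} hold, and let \eqref{eq:P} have an optimal solution. For all large $k$,
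\begin{equation}\label{eq:ascent}
\tfrac14\rho_kR_k^2\le\cL_{k+1}-\cL_k+C(R_k-R_{k+1})+C\,\frac{\Delta_{k-1}+\Delta_k}{\min\{\rho_{k-1},\rho_k\}^2}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:ascent}.\end{proof}

\begin{theorem}[Exact Rate]\label{thm:rate}
Let Assumption~\ref{as:step} hold, and let \eqref{eq:P} have an optimal solution and sensitivity exponent $\gamma$. For every $z_0\in\Z$,
\begin{gather*}
\viol(x_k)\le\res(z_k)\le R_k=O\big(k^{-\frac1{3-2\gamma}}\big),\\
|f(x_k)-f^*|=O\big(k^{-\frac\gamma{3-2\gamma}}\big),\qquad\nm{\lambda_k}=O\big(k^{\frac{1-\gamma}{3-2\gamma}}\big).
\end{gather*}
If no saddle point exists and \eqref{S4} holds, then for every $z_0\in\Z$,
\[
\res(z_k)=\Theta\big(k^{-\frac1{3-2\gamma}}\big),\qquad\nm{\lambda_k}=\Theta\big(k^{\frac{1-\gamma}{3-2\gamma}}\big),\qquad\rho_k=\Theta\big(k^{-\frac{1-\gamma}{3-2\gamma}}\big).
\]
\end{theorem}
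\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Thus the residual is $o(k^{-1/3})$ on every solvable convex QCQP. Under the assumptions of \cite{ChenLiu} we have $\gamma=1$, and the bound becomes $O(1/k)$. The constants depend on the instance and on the run. There is therefore no conflict with the $\Omega(k^{-1/2})$ bound of \cite{Golowich}, which is a worst case over instances for each fixed $k$.

\section{Implementation}\label{sec:imp}
The updates \eqref{eq:alg} are those of \cite{ChenLiu}, so the distributed storage scheme described there applies unchanged.

\subsection{Stopping Criteria}
Computing $r_{k+1}$ needs no extra matrix-vector product, because the next predictor uses $F(z_{k+1})$ anyway. The test in \cite[Section~4.3]{ChenLiu} uses two other quantities. Up to normalization, $res_1^k$ is the least norm of the $x$-block of an element of $T(z_k)$, and $res_2^k$ is the norm of the vector formed by the products $\lambda_{k,i}g_i(x_k)$, $i\le m_1$, and the equality residuals. Both are $O((1+\nm{\lambda_k})R_k)$. By Theorem~\ref{thm:rate}, on every solvable problem that test is passed with tolerance $\varepsilon$ after $O(\varepsilon^{-(3-2\gamma)/\gamma})$ iterations.

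\subsection{Infeasibility and Unboundedness}
By Theorem~\ref{thm:global}, problem \eqref{eq:P} is infeasible exactly when $-r_k^\lambda$ has a nonzero limit. That limit $s^*$ is a certificate: $s^*\in\Lambda$, and $\ip{s^*}{g(x)}\ge\nm{s^*}^2$ for all $x\in\X$, because $g(x)\in\cD$.

The theorem also explains the experiments in \cite[Section~4.4]{ChenLiu}. If $s_i^*>0$ for some $i\le m_1$, then $\lambda_{k,i}g_i(x_k)\to\infty$, so $res_2^k$ diverges. The least-norm element of $T(z_k)$ has norm at most $R_k$, so it also tends to $v$. Hence $res_1^k$ always converges, and its limit is nonzero exactly when a descent ray exists. This test misses some unbounded problems. For example, $\min\{-x_1:x_1^2\le x_2\}$ is unbounded and has no descent ray. On this problem $R_k\to0$, and the unboundedness shows in $f(x_k)\to-\infty$.

\section{Worst-Case Instances}\label{sec:worst}
The exponent $\gamma$ can be bounded in terms of the number of inequality constraints alone. The argument is a local version of the H\"older error bound of Wang and Pang \cite{WangPang}, and the example is the usual chain from that literature.

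\begin{corollary}
Let $m_1\ge1$ and let Assumption~\ref{as:step} hold. On every solvable problem \eqref{eq:P},
\[
\res(z_k)=O\big(k^{-1/(3-2^{1-m_1})}\big).
\]
Under \eqref{S4}, this order is attained from every starting point by
\begin{equation}\label{eq:chain}
\min\{-x_1:\ x\in\R^{m_1},\ x_i^2-x_{i+1}\le0\ (i<m_1),\ x_{m_1}^2\le0\}.
\end{equation}
\end{corollary}
\begin{proof}
Let $Y$ be a polyhedron and let $\Omega=\{x\in Y:g_i(x)\le0,\ 1\le i\le N\}$ be nonempty. Put $E(x)=\dist(x,Y)+\sum_{i=1}^N\max\{g_i(x),0\}$. We claim that $\dist(x,\Omega)=O(E(x)^{2^{-N}})$ on bounded sets, and we use induction on $N$. The case $N=0$ is trivial. For $N\ge1$ we may assume $x\in Y$, by projecting onto $Y$.

If some point of $Y$ satisfies all $N$ inequalities strictly, moving $x$ toward it gives $\dist(x,\Omega)=O(E(x))$. Otherwise, by separation, $\phi=\sum_i\alpha_ig_i$ is nonnegative on $Y$ for some nonzero $\alpha\ge0$. Any $\bar x\in\Omega$ then minimizes $\phi$ on $Y$, with value $0$. So both terms in
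\[
\phi(x)=\nabla\phi(\bar x)^T(x-\bar x)+\tfrac12(x-\bar x)^T\nabla^2\phi\,(x-\bar x)
\]
are nonnegative on $Y$, and both are $O(E(x))$. Let $Y'$ be the set of points of $Y$ at which $\nabla\phi(\bar x)^T(x-\bar x)=0$, $\nabla^2\phi\,(x-\bar x)=0$, and the linearizations at $\bar x$ of the $g_i$ with $\alpha_i>0$ are nonpositive. Then $Y'$ is a polyhedron containing $\Omega$, and those $g_i$ equal their linearizations on $Y'$. Hoffman's bound \cite{Hoffman} gives $\dist(x,Y')=O(\sqrt{E(x)})$. The induction hypothesis, applied to $Y'$ and the remaining inequalities, proves the claim.

Now let $Y$ be the set of points of $\X$ that satisfy the equalities, and let $N=m_1$. Hoffman's bound gives $E(x)=O(\viol(x))$ on $\X$. Since $f$ is locally Lipschitz, $\gamma\ge2^{-m_1}$.

The only feasible point of \eqref{eq:chain} is $0$. The point with $x_{m_1}=\sqrt\varepsilon$ and $x_i=\sqrt{x_{i+1}}$ has violation $\varepsilon$ and objective value $-\varepsilon^{2^{-m_1}}$. Hence $\gamma=2^{-m_1}$ for this problem. Both assertions follow from Theorem~\ref{thm:rate}.
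\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}
The primal iterates of PC$^2$PM converge on every convex QCQP whose closest feasible problem has a solution. When a solvable problem has no multiplier, a single exponent of the problem determines the decay of the residual, the growth of the multipliers and the decay of the step size. No exponent larger than $1/3$ is valid for all solvable instances.

Several questions remain. Our constants are not explicit, and we prove no rate for infeasible problems. The proofs also rely on the fact that a convex quadratic which is constant along one line is constant along every parallel line. It would be interesting to know which other classes of convex constraints admit the same conclusions.

\begin{thebibliography}{99}\small
\bibitem{AHM} R. Andreani, G. Haeser, J. M. Mart\'inez: On sequential optimality conditions for smooth constrained optimization. Optimization 60 (2011).
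\bibitem{Andrews} R. Andrews, J. Carpentier, A. Taylor: Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428.
\bibitem{Applegate} D. Applegate, M. D\'iaz, H. Lu, M. Lubin: Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. SIAM J. Optim. 34 (2024).
\bibitem{Aybat} N. S. Aybat, J. Wang: Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization. arXiv:2605.29291.
\bibitem{Banjac} G. Banjac, P. Goulart, B. Stellato, S. Boyd: Infeasibility detection in the alternating direction method of multipliers for convex optimization. J. Optim. Theory Appl. 183 (2019).
\bibitem{Brezis} H. Br\'ezis: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973).
\bibitem{BrezisLions} H. Br\'ezis, P.-L. Lions: Produits infinis de r\'esolvantes. Israel J. Math. 29 (1978).
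\bibitem{Cai} Y. Cai, A. Oikonomou, W. Zheng: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228.
\bibitem{ChenTeboulle} G. Chen, M. Teboulle: A proximal-based decomposition method for convex minimization problems. Math. Program. 64 (1994).
\bibitem{ChenLiu} R. Chen, A. L. Liu: A distributed algorithm for high-dimension convex quadratically constrained quadratic programs. arXiv:1909.00083.
\bibitem{Chiche} A. Chiche, J. Ch. Gilbert: How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem. J. Convex Anal. 23 (2016).
\bibitem{DaiZhang} Y.-H. Dai, L. Zhang: The augmented Lagrangian method can approximately solve convex optimization with least constraint violation. Math. Program. 200 (2023).
\bibitem{Diaz} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, J. Yang: Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
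\bibitem{DriesMiller} L. van den Dries, C. Miller: Geometric categories and o-minimal structures. Duke Math. J. 84 (1996).
\bibitem{Dudik} M. Dud\'ik, R. E. Schapire, M. Telgarsky: Convex analysis at infinity: an introduction to astral space. Preprint (2022).
\bibitem{Golowich} N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT (2020).
\bibitem{Hoffman} A. J. Hoffman: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49 (1952).
\bibitem{Kobayashi} Y. Kobayashi: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J. Math. Soc. Japan 27 (1975).
\bibitem{Korpelevich} G. M. Korpelevich: The extragradient method for finding saddle points and other problems. Matecon 12 (1976).
\bibitem{Li} H. Li, Y. Huang, H. Liu, D. Ge, Y. Ye: GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity. arXiv:2608.09159.
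\bibitem{LuSuTan} X. Lu, C. Su, Z. Tan: Essential multiplier methods for degenerate convex constraint representations. arXiv:2612.42148.
\bibitem{LuoZhang} Z.-Q. Luo, S. Zhang: On extensions of the Frank--Wolfe theorems. Comput. Optim. Appl. 13 (1999).
\bibitem{Pazy} A. Pazy: Asymptotic behavior of contractions in Hilbert space. Israel J. Math. 9 (1971).
\bibitem{RockSum} R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators. Trans. Amer. Math. Soc. 149 (1970).
\bibitem{Ryu} E. K. Ryu, Y. Liu, W. Yin: Douglas--Rachford splitting and ADMM for pathological convex optimization. Comput. Optim. Appl. 74 (2019).
\bibitem{Shen} L. Shen, F. K{\i}l{\i}n\c{c}-Karzan: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662.
\bibitem{WangPang} T. Wang, J.-S. Pang: Global error bounds for convex quadratic inequality systems. Optimization 31 (1994).
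\end{thebibliography}

\appendix
\section{Step-size Update Rule}\label{app:step}
In \cite{ChenLiu} the primal variable has two blocks. The first, which we call $\tilde x$, enters the quadratic terms and carries the constraints of $\X$. The second is free and enters linearly. Let $P\ne0$ be the matrix obtained by stacking $P_1,\dots,P_{m_1}$. Split the matrix with rows $q_1^T,\dots,q_m^T$ into four blocks $G_4,G_6,G_7,G_8$, according to the two primal blocks and the two types of constraints. Fix $\epsilon_1,\dots,\epsilon_8>0$ with sum at most $1$. At $z=z_k$, the rule of \cite[Appendix~A]{ChenLiu} takes the largest $\rho$ such that
\begin{equation}\label{eq:rule}
\begin{gathered}
\rho\nm{P_0}_F\le\epsilon_1,\qquad \rho\big(\lambda_i+\rho|g_i(x)|\big)\nm{P_i}_F\le\epsilon_2/m_1\quad(i\le m_1),\\
\rho\le2\epsilon_3,\qquad\rho\big(2\nm{\tilde x}+\rho\nm{\nabla_{\tilde x}\cL(z)}\big)\nm P_F\le2\epsilon_3,\\
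\rho\nm{\tilde x}\nm P_F\le\epsilon_5,\qquad\rho\nm{G_s}_F\le\epsilon_s\quad(s=4,6,7,8).
\end{gathered}
\end{equation}
A vanishing matrix norm is replaced by $1$, and a vacuous inequality is replaced by a fixed upper bound on $\rho$.

\begin{proposition}
The rule \eqref{eq:rule} satisfies \eqref{S1}, \eqref{S3} and \eqref{S4}. It satisfies \eqref{S2} for all $k$ if
\begin{equation}\label{eq:eps3}
9\,\epsilon_3\,\nm P_F\,\nm{F(z_0)}\le1 .
\end{equation}
If a saddle point exists, it satisfies \eqref{S2} for all large $k$ even without \eqref{eq:eps3}.
\end{proposition}
\begin{proof}
Condition \eqref{S4} is part of the rule. Since $\nm{F(z)}\le C(1+\nm z)^2$, the value $\rho=\underline\rho/(1+\nm z)$ satisfies \eqref{eq:rule} when $\underline\rho$ is small. This gives \eqref{S3} with $\bar\rho=2\epsilon_3$.

The map $F$ is quadratic, so $F(z')-F(z)=F'(\frac{z+z'}2)(z'-z)$. Its Jacobian $F'$ is $\sqrt2\nm P_F$-Lipschitz and satisfies
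\[
\nm{F'(z)}\le\nm{H(\lambda)}+\nm P_F\nm{\tilde x}+\sum_s\nm{G_s}_F .
\]
At the midpoint of $z_k$ and $w_k$, the $i$th multiplier ($i\le m_1$) lies between $0$ and $\lambda_{k,i}+\rho_k|g_i(x_k)|$, and the first primal block has norm at most $\nm{\tilde x_k}+\frac12\rho_k\nm{\nabla_{\tilde x}\cL(z_k)}$. Hence \eqref{eq:rule} gives
\[
\rho_k\nm{F'(z_k)}\le1-\epsilon_3,\qquad\rho_k\nm{F'(\tfrac{z_k+w_k}2)}\le1-\epsilon_5 .
\]
So \eqref{S1} holds with $\theta=\max\{1-\epsilon_5,\,1-\epsilon_3/20\}$. By Lemma~\ref{lem:step}, the midpoint of $w_k$ and $z_{k+1}$ is within $\frac32\nm{w_k-z_k}$ of $z_k$. Therefore
\begin{align*}
\rho_k\nm{F'(\tfrac{w_k+z_{k+1}}2)}&\le1-\epsilon_3+\tfrac{3\sqrt2}2\nm P_F\,\rho_k\nm{w_k-z_k}\\
&\le1-\epsilon_3+6\sqrt2\,\nm P_F\,\epsilon_3^2R_k .
\end{align*}
If \eqref{eq:eps3} holds and $R_k\le R_0$, the last expression is at most $\theta$. Then \eqref{S2} holds at iteration $k$, and $R_{k+1}\le R_k$ by \eqref{eq:diss}. Induction gives \eqref{S2} for all $k$.

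If a saddle point exists, summing \eqref{eq:dist} with $\hat z$ equal to that point gives $w_k-z_k\to0$. The first inequality in the last display then gives \eqref{S2} for large $k$.
\end{proof}

\section{Proofs in Section \ref{sec:conv}}
\subsection{Proof of Lemma \ref{lem:akkt}}\label{app:akkt}
If $f(x_k)\le\alpha<f^*$ along a subsequence, Lemma~\ref{lem:closed} gives a feasible point of \eqref{eq:Pstar} with $f\le\alpha$, which is impossible. It remains to exclude a subsequence along which $f(x_k)\ge\alpha>f^*$. Suppose there is one. We may assume that the support $\cA$ of $\nu_k$ is constant, so that $c_i(x_k)\to0$ for $i\in\cA$.

\emph{Step 1: directions of divergence.} We use a standard decomposition of unbounded sequences (see, e.g., \cite{Dudik}). Along a further subsequence,
\[
x_k=\bar x_k+\sum_{j=1}^N\ell_{k,j}e_j,\qquad\bar x_k\to\bar x,\qquad\ell_{k,j}\to+\infty,\qquad\ell_{k,j+1}/\ell_{k,j}\to0,
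\]
with $0\le N\le n$ and orthonormal $e_j$. To obtain it, stop if $(x_k)$ has a convergent subsequence. Otherwise let $e_1$ be a subsequential limit of $x_k/\nm{x_k}$, and repeat the construction with the projection of $x_k$ onto $e_1^\perp$.

Let $W$ be the span of the $e_j$, and let $h=\sum_j\eta^je_j$ with $\eta>0$ small. Each function $\phi$ among $f$ and the $c_i$, with Hessian $Q$ and linear coefficient $q$, is of one of three types.
\begin{itemize}
\item \emph{Flat:} $QW=0$ and $q\perp W$. Then $\phi$ and $\nabla\phi$ have the same values at $x_k$ and $\bar x_k$, and $\nabla\phi(x_k)^Th=0$.
\item \emph{Linear:} $QW=0$ and $q\not\perp W$. Then $|\phi(x_k)|\to\infty$. For small $\eta$ and large $k$, both $\phi(x_k)$ and the constant $\nabla\phi(x_k)^Th=q^Th$ have the sign of the first nonzero $q^Te_j$.
\item \emph{Curved:} $QW\ne0$. Let $j$ be the first index with $Qe_j\ne0$. Then $\nabla\phi(x_k)/\ell_{k,j}\to Qe_j$, and $h^TQe_j=\eta^j(e_j^TQe_j+O(\eta))>0$ for small $\eta$. Hence $\nabla\phi(x_k)^Th\ge c\nm{\nabla\phi(x_k)}\to\infty$.
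\end{itemize}

\emph{Step 2: only flat functions matter.} No $c_i$ with $i\in\cA$ is linear, because $c_i(x_k)\to0$. If $f$ is linear, its sign is positive, because $f(x_k)\ge\alpha$. Multiply the first equation of \eqref{eq:kkt} by $h$. For large $k$ every term on the left is nonnegative, and the sum tends to zero. Thus $f$ is flat, and $\nu_{k,i}\nabla c_i(x_k)\to0$ for every curved $c_i$. Let $\cA_0$ be the set of $i\in\cA$ for which $c_i$ is flat. Then
\begin{equation}\label{eq:flat}
\nabla f(\bar x_k)+\sum_{i\in\cA_0}\nu_{k,i}\nabla c_i(\bar x_k)\to0,\qquad f(\bar x)\ge\alpha,\qquad c_i(\bar x)=0\quad(i\in\cA_0).
\end{equation}

\emph{Step 3: contradiction.} Choose a feasible point $\bar x+e$ of \eqref{eq:Pstar} with $f(\bar x+e)<\alpha$. Then $\nabla f(\bar x)^Te<0$. For $i\in\cA_0$ we have $\nabla c_i(\bar x)^Te+\frac12e^T\nabla^2c_i\,e\le0$. So either $\nabla c_i(\bar x)^Te<0$, or both $\nabla c_i(\bar x)^Te=0$ and $\nabla^2c_i\,e=0$. In each case $\nabla c_i(\bar x_k)^Te\le0$ for large $k$. Multiplying the limit in \eqref{eq:flat} by $e$ gives $\nabla f(\bar x)^Te\ge0$, a contradiction. \qed

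\subsection{Proof of Proposition \ref{prop:limit}}\label{app:limit}
We compare the iterates with a continuous trajectory at all times simultaneously. This device comes from the theory of nonlinear semigroups \cite{Kobayashi}. The condition $\sum\rho_k^2=\infty$ appears in \cite{BrezisLions} for the proximal point method when a zero exists.

\emph{Step 1: the steps are large enough.} Let $\sigma_k^2=\sum_{j<k}\rho_j^2$, so that $\sigma_k^2\le\bar\rho\,t_k$. By Lemma~\ref{lem:step}, $\nm{d_k}\le2R_0$, and hence $\nm{z_k}\le\nm{z_0}+2R_0t_k$. Then \eqref{S3} gives $\rho_k\ge c/(1+t_k)$. It follows that $t_k\to\infty$, and that
\[
\sigma_k^2\ge c\sum_{j<k}\frac{\rho_j}{1+t_j}\ge c\log(1+t_k)\to\infty .
\]

\emph{Step 2: a differential inequality.} Let $R=\lim R_k$, and fix any $\hat z\in\Z$ and $a\in T(\hat z)$. We claim that $R\le\nm a$. Suppose not, and choose $\alpha,\alpha'$ with $\nm a^2<\alpha<\alpha'<R^2$. By \eqref{eq:close}, $d_k-p_k\to0$ and $\delta_k\to R^2$. After discarding finitely many iterations, we may assume
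\begin{equation}\label{eq:alpha}
\delta_k-2\nm a\nm{d_k-p_k}\ge\alpha'\qquad\text{for all }k\ge0 .
\end{equation}
By \cite[Theorem~3.1]{Brezis}, there is an $\nm a$-Lipschitz curve $\psi:[0,\infty)\to\Z$ with $\psi(0)=\hat z$ and $-\dot\psi(t)\in T(\psi(t))$ for almost every $t$. Let $\Phi_k(t)=\nm{z_k-\psi(t)}^2$. By monotonicity and the definition of the normal cone,
\begin{equation}\label{eq:minty}
\ip{F(w_k)}{w_k-z'}\ge\ip{a'}{w_k-z'}\qquad\text{whenever }a'\in T(z').
\end{equation}
Apply \eqref{eq:dist} and \eqref{eq:minty} at the point $\psi(t)$, with $a'=-\dot\psi(t)$. We have $\Phi_{k+1}'(t)=2\ip{a'}{z_{k+1}-\psi(t)}$ and $w_k-z_{k+1}=\rho_k(d_k-p_k)$. With \eqref{eq:alpha}, this gives
\begin{equation}\label{eq:pde}
\Phi_{k+1}(t)+\rho_k\Phi_{k+1}'(t)\le\Phi_k(t)-\alpha'\rho_k^2\qquad\text{for almost every }t\ge0 .
\end{equation}

\emph{Step 3: comparison.} For any constant $M$, the functions
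\[
\Psi_k(t)=M+\alpha(t-t_k)^2-(\alpha'-\alpha)\sigma_k^2
\]
satisfy \eqref{eq:pde} with equality. We choose $M$ so that they dominate $\Phi_k(t)$ when $k=0$ or $t=0$. First, $\Phi_0(t)\le(\nm{z_0-\hat z}+\nm at)^2$. Second, \eqref{eq:dist}, \eqref{eq:minty} and $\nm{w_k-z_k}\le\rho_kR_0$ give
\[
\nm{z_{k+1}-\hat z}^2\le\big(\nm{z_k-\hat z}+\rho_k\nm a\big)^2+2\nm aR_0\rho_k^2 .
\]
By induction, $\nm{z_k-\hat z}\le\nm{z_0-\hat z}+\nm at_k+\sqrt{2\nm aR_0}\,\sigma_k$. Since $\alpha>\nm a^2$ and $\sigma_k^2\le\bar\rho\,t_k$, a sufficiently large $M$ ensures that $\Phi_0\le\Psi_0$ on $[0,\infty)$ and that $\Phi_k(0)\le\Psi_k(0)$ for all $k$.

If $\Phi_k\le\Psi_k$ on $[0,\infty)$, then by \eqref{eq:pde} the locally Lipschitz function $e^{t/\rho_k}(\Phi_{k+1}(t)-\Psi_{k+1}(t))$ is nonincreasing. It is nonpositive at $t=0$, so $\Phi_{k+1}\le\Psi_{k+1}$. By induction,
\[
0\le\Phi_k(t_k)\le M-(\alpha'-\alpha)\sigma_k^2\qquad\text{for all }k.
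\]
This contradicts Step~1 and proves the claim.

\emph{Step 4: conclusion.} Since $a$ was an arbitrary element of the range of $T$, we have $R\le\nm v$. The least-norm property of $v$ gives $\nm{r_k-v}^2\le R_k^2-\nm v^2$, so $r_k\to v$. By \eqref{eq:close}, also $p_k\to v$ and $d_k\to v$. Finally, $(z_0-z_k)/t_k=\sum_{j<k}\rho_jd_j/t_k\to v$. \qed

\subsection{Proof of Theorem \ref{thm:global}}\label{app:global}
\emph{Step 1: identification of $v$.} Write $-v=(\xi,s)$. By Proposition~\ref{prop:limit}, $x_k/t_k\to\xi$ and $\lambda_k/t_k\to s$. By \eqref{eq:r}, $-r_k^\lambda\in\cD$, and hence $s\in\cD$. Let $s'\in\cD$, and choose $x'\in\X$ with $g(x')-s'\in K$. Then \eqref{eq:r} gives
\[
f(x_k)\le f(x')+\ip{\lambda_k}{s'+r_k^\lambda}+\ip{r_k^x}{x_k-x'}.
\]
Therefore $\limsup f(x_k)/t_k\le\ip s{s'-s}-\nm\xi^2$. In particular $f(x_k)\le Ct_k$ for large $k$, which forces $P_0\xi=0$. Each $c_i(x_k)$ is bounded above by \eqref{eq:kkt}, so $\nabla^2c_i\,\xi=0$ and $\nabla c_i(0)^T\xi\le0$. Multiplying the first equation of \eqref{eq:kkt} by $\xi$ now gives $\ip{r_k^x}\xi\le q_0^T\xi$. Since also $f(x_k)\ge q_0^Tx_k+b_0$, we obtain
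\begin{equation}\label{eq:chainineq}
-\nm\xi^2\le q_0^T\xi\le\liminf\frac{f(x_k)}{t_k}\le\limsup\frac{f(x_k)}{t_k}\le\ip s{s'-s}-\nm\xi^2 .
\end{equation}
Thus $\ip s{s'-s}\ge0$ for all $s'\in\cD$, which means that $s=s^*$. Taking $s'=s$ gives $q_0^T\xi=-\nm\xi^2$, so $\xi$ is a descent ray if it is nonzero. Conversely, if $h$ is a descent ray, then $\ip{r_k^x}h\le q_0^Th<0$ for all $k$, so $\xi\ne0$. This proves (iii).

The vector $\Pi_\Lambda(g(x_k))$ lies in $\cD$, and its norm is at most $\nm{r_k^\lambda}\to\nm{s^*}$. Hence it tends to $s^*$. If $\xi\ne0$, then $f(x_k)\to-\infty=f^*$ by \eqref{eq:chainineq}. If $\xi=0$, then $r_k^x\to0$ and $u_k\to0$, so Lemma~\ref{lem:akkt} applies. This proves (i).

\emph{Step 2: the component orthogonal to $S$.} Suppose $f^*>-\infty$. Then $\xi=0$, so $y_k-x_k\to0$ and $x_{k+1}-x_k\to0$. Add the function $c_0=f-f^*$ to the list, so that $S=\{x:c_i(x)\le0,\ i\in\cI\cup\{0\}\}$. Let $I$ be the set of indices for which $c_i$ vanishes on all of $S$. It contains $0$ and the indices of all equality constraints. Let $V$ be the subspace parallel to the affine hull of $S$, and fix $x^\circ\in\ri S$.

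For $i\in I$, the convex quadratic $c_i$ vanishes on $x^\circ+V$. Hence $\nabla^2c_i\,V=0$, and
\begin{equation}\label{eq:perp}
\nabla c_i(x)\perp V\qquad\text{for all }x\in\R^n,\ i\in I .
\end{equation}
For $i\notin I$ we have $c_i(x^\circ)<0$, because a convex function that attains its maximum over $S$ in $\ri S$ is constant on $S$.

Write $x_k-x^\circ=h_k+e_k$ with $h_k\in V$ and $e_k\in V^\perp$. The function $\phi(e)=\max_{i\in I}c_i(x^\circ+e)$ is convex on $V^\perp$, and $\phi(0)=0$. If $\phi(e)\le0$, then $x^\circ+\eta e\in S$ for small $\eta>0$, so $e=0$. By compactness and convexity, $\phi$ is therefore bounded away from zero outside each neighborhood of $0$. On the other hand, \eqref{eq:perp} and (i) give $\phi(e_k)=\max_{i\in I}c_i(x_k)\le o(1)$. Hence $e_k\to0$.

\emph{Step 3: the component parallel to $S$.} We show that $\ip{d_k^x}{h_{k+1}}\ge0$ for all large $k$. By \eqref{eq:alg},
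\[
d_k^x=\nabla f(y_k)+\sum_{j=1}^m\mu_{k,j}\nabla g_j(y_k)+n_{k+1},
\]
where $n_{k+1}$ is a nonnegative combination of gradients of the constraints of $\X$ that are active at $x_{k+1}$. By \eqref{eq:perp}, the terms belonging to $I$ are orthogonal to $h_{k+1}$. Two kinds of terms remain.

(a) Let $c_i$, with $i\notin I$, be a constraint of $\X$ that is active at $x_{k+1}$. Since $c_i$ is affine,
\[
\ip{\nabla c_i}{h_{k+1}}=c_i(x_{k+1})-c_i(x^\circ+e_{k+1})=-c_i(x^\circ)+o(1),
\]
which is positive for large $k$.

(b) Let $c_i=g_j-s_j^*$, with $j\le m_1$, $i\notin I$ and $\mu_{k,j}>0$. Then $p^\lambda_{k,j}=-g_j(x_k)$, so $|c_i(x_k)|\le\nm{p_k^\lambda+s^*}\to0$. We have $h_{k+1}=x_k-x_k'$, where $x_k'=x^\circ+e_{k+1}+x_k-x_{k+1}\to x^\circ$. Expanding $c_i$ around $y_k$ gives
\[
\ip{\nabla c_i(y_k)}{h_{k+1}}\ge c_i(x_k)-c_i(x_k')-\tfrac12(x_k-y_k)^TP_j(x_k-y_k)=-c_i(x^\circ)+o(1),
\]
which is again positive for large $k$.

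Neither estimate uses boundedness of $(x_k)$. Since $h_k=h_{k+1}+\rho_k\Pi_V(d_k^x)$, it follows that $\nm{h_{k+1}}\le\nm{h_k}$ for large $k$. Together with Step~2, this shows that $\nm{x_k-x^\circ}$ converges for every $x^\circ\in\ri S$. So $(x_k)$ is bounded, and by (i) its cluster points lie in $S$. If $x'$ and $x''$ are cluster points, every point of $\ri S$ is equidistant from them. Then $x'-x''\in V\cap V^\perp=\{0\}$. This proves (ii).

\emph{Step 4: the multipliers.} If $v=0$, every cluster point of $(z_k)$ is a zero of $T$, because the graph of $T$ is closed. If a saddle point exists, then $v=0$, and by \eqref{eq:dist} and \eqref{eq:minty} the distance from $z_k$ to each saddle point is nonincreasing. Hence $(z_k)$ converges to a saddle point. Now suppose that none exists and $f^*>-\infty$. If $s^*\ne0$, then $\nm{\lambda_k}\to\infty$ by (i). If $s^*=0$, then $v=0$, so $(z_k)$ has no cluster point. Since $(x_k)$ converges, again $\nm{\lambda_k}\to\infty$. \qed

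\subsection{Proof of Proposition \ref{prop:ascent}}\label{app:ascent}
By Theorem~\ref{thm:global}, $(x_k)$ is bounded and $R_k\to0$. If $R_k=0$, then $z_{k+1}=z_k$ and \eqref{eq:ascent} is trivial, so assume $R_k>0$. Put
\[
\zeta_k=\frac{\sqrt{\Delta_{k-1}+\Delta_k}}{\min\{\rho_{k-1},\rho_k\}},
\]
and note that $\sqrt{\Delta_{k-1}+\Delta_k}\le\bar\rho\,\zeta_k$.

\emph{Step 1: the change of the Lagrangian.} By \eqref{eq:r}, $\cL(x_{k+1},\lambda_k)-\cL_k\ge-\rho_k\ip{r_k^x}{d_k^x}$. Since $g(x_{k+1})+r_{k+1}^\lambda\in\cN_\Lambda(\lambda_{k+1})$, we also have
\[
\cL_{k+1}-\cL(x_{k+1},\lambda_k)=\ip{g(x_{k+1})}{\lambda_{k+1}-\lambda_k}\ge\rho_k\ip{r_{k+1}^\lambda}{d_k^\lambda}.
\]
Add these inequalities, and use \eqref{eq:close} and Young's inequality:
\begin{equation}\label{eq:dL}
\frac{\cL_{k+1}-\cL_k}{\rho_k}\ge\nm{d_k}^2-2\nm{d_k^x}^2-C\sqrt{\Delta_k}\,\nm{d_k}\ge\tfrac12R_k^2-2\nm{d_k^x}^2-C\Delta_k .
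\end{equation}
It remains to bound $d_k^x$. Fix $\eta>0$ with $\eta\sum_{i\in\cI}\sup_k\nm{\nabla c_i(x_k)}\le\frac14$, and define
\begin{gather*}
\cA_k=\{i\in\cI:\nu_{k,i}>\eta R_k\},\\
U_k=\{h:\ P_0h=0,\ \ \nabla^2c_i\,h=0\text{ and }\nabla c_i(0)^Th=0\text{ for all }i\in\cA_k\}.
\end{gather*}
Only finitely many index sets $\cA_k$, and hence subspaces $U_k$, can occur.

\emph{Step 2: the component of $d_k^x$ in $U_k$.} Project the first equation of \eqref{eq:kkt} onto $U_k$. The terms with $i\in\cA_k$ vanish, and $\nabla f(x_k)$ projects to $\Pi_{U_k}(q_0)$. By the choice of $\eta$,
\[
\nm{\Pi_{U_k}(r_k^x)-\Pi_{U_k}(q_0)}\le R_k/4 .
\]
So $\Pi_{U_k}(q_0)\to0$. This vector takes finitely many values, and therefore it is zero for large $k$. By \eqref{eq:close},
\begin{equation}\label{eq:inU}
\nm{\Pi_{U_k}(d_k^x)}^2\le\tfrac18R_k^2+C\Delta_k .
\end{equation}

\emph{Step 3: the component of $d_k^x$ orthogonal to $U_k$.} We have $H(\lambda_k)=P_0+\sum_{i\in\cI}\nu_{k,i}\nabla^2c_i$, and $\nm{Qh}^2\le\nm Q\,h^TQh$ for every positive semidefinite $Q$. The Hessian term in \eqref{eq:diss}, the definition of $\cA_k$, and $R_k\le R_0$ thus give
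\begin{equation}\label{eq:hess}
\nm{P_0d_k^x}^2+\sum_{i\in\cA_k}\nm{\nabla^2c_i\,d_k^x}^2\le\frac{C\Delta_k}{\rho_kR_k}.
\end{equation}
For $i\in\cA_k$ we have $c_i(x_k)=u_{k,i}$, while $c_i(x_{k\pm1})\le u_{k\pm1,i}$. By convexity,
\[
\ip{\nabla c_i(x_k)}{x_{k\pm1}-x_k}\le u_{k\pm1,i}-u_{k,i}\le\nm{r_{k\pm1}-r_k}.
\]
By \eqref{eq:close}, the two signs give $\ip{\nabla c_i(x_k)}{d_k^x}\ge-C\zeta_k$ and $\ip{\nabla c_i(x_k)}{d_{k-1}^x}\le C\zeta_k$. Also $\nm{d_k-d_{k-1}}\le\nm{d_k-r_k}+\nm{r_k-d_{k-1}}\le C\zeta_k$. Hence $|\ip{\nabla c_i(x_k)}{d_k^x}|\le C\zeta_k$.

Since $\nabla c_i(0)=\nabla c_i(x_k)-\nabla^2c_i\,x_k$ and $(x_k)$ is bounded, this estimate and \eqref{eq:hess} bound the residual at $d_k^x$ of every linear equation that defines $U_k$. There are finitely many such systems of equations, so
\begin{equation}\label{eq:offU}
\dist(d_k^x,U_k)^2\le\frac{C\Delta_k}{\rho_kR_k}+C\zeta_k^2 .
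\end{equation}
Insert \eqref{eq:inU} and \eqref{eq:offU} into \eqref{eq:dL}, and multiply by $\rho_k$. Since $\rho_k\le\bar\rho$ and $\Delta_k/R_k\le2(R_k-R_{k+1})$, we obtain \eqref{eq:ascent}. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
By Theorem~\ref{thm:global}, $x_k$ and $y_k$ converge to an optimal solution $x^*$. Let $\B$ be a ball centered at $x^*$ that contains all of them. Define
\[
\tau_k=(1+t_k)^{-1/(2-\gamma)}\in(0,1].
\]

\emph{Step 1: growth of the multipliers.} For $\hat z=(x^*,\hat\lambda_\tau)$, relations \eqref{eq:gap} and \eqref{eq:approx} give
\[
\ip{F(w_j)}{w_j-\hat z}\ge\cL(y_j,\hat\lambda_\tau)-\cL(x^*,\mu_j)\ge-\kappa\tau^\gamma .
\]
Summing \eqref{eq:dist} over $j<k$ yields $\nm{z_k-\hat z}^2\le\nm{z_0-\hat z}^2+2\kappa\tau^\gamma t_k$. Take $\tau=\tau_k$, for which $\tau^\gamma t_k\le\tau^{2\gamma-2}$. With \eqref{S3}, we get
\begin{equation}\label{eq:growth}
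\nm{z_k}\le C\tau_k^{\gamma-1},\qquad\rho_k\ge c\,\tau_k^{1-\gamma}.
\end{equation}
Next apply \eqref{eq:r} to the least-norm element of $T(z_k)$, with $x'=x^*$. Since $f(x_k)\ge f^*-\kappa\res(z_k)^\gamma$,
\begin{equation}\label{eq:Lbounds}
-\kappa\res(z_k)^\gamma-C\tau_k^{\gamma-1}\res(z_k)\le\cL_k-f^*\le C\res(z_k).
\end{equation}

\emph{Step 2: the bound $R_k=O(\tau_k)$.} Let $k_j$ be the first index with $1+t_k\ge2^j$, and let $\beta_j=R_{k_j}/\tau_{k_j}$. Fix a large $j$ and write $\tau=\tau_{k_j}$. Then $2^j=\Theta(\tau^{\gamma-2})$, and $\tau_k=\Theta(\tau)$ for $k_j\le k\le k_{j+1}$. The steps $\rho_k$ with $k_j<k<k_{j+1}$ add up to at least $2^j-2\bar\rho\ge2^{j-1}$. Sum \eqref{eq:ascent} over these $k$. By the monotonicity of $R_k$, \eqref{eq:growth} and \eqref{eq:Lbounds},
\[
\tau^{\gamma-2}R_{k_{j+1}}^2\le C\big(R_{k_j}^\gamma+\tau^{\gamma-1}R_{k_j}+\tau^{2\gamma-2}R_{k_j}^2\big).
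\]
Dividing by $\tau^\gamma$ gives
\[
\beta_{j+1}^2\le C\big(\beta_j^\gamma+\beta_j+\tau^\gamma\beta_j^2\big).
\]
Since $0<\gamma\le1$ and $\tau\to0$, the right side is at most $C'+\frac12\beta_j^2$ for a constant $C'$ and all large $j$. Thus $(\beta_j)$ is bounded. By monotonicity, $R_k\le C\tau_k$ for all $k$.

\emph{Step 3: the upper bounds.} Let $\alpha=(1-\gamma)/(2-\gamma)$, so that $(1+t_k)^\alpha=\tau_k^{\gamma-1}$ and $(1+t_k)^{1+\alpha}=\tau_k^{-(3-2\gamma)}$. Since $\rho_k\le\bar\rho$, the mean value theorem gives
\begin{equation}\label{eq:clock}
\tau_{k+1}^{-(3-2\gamma)}-\tau_k^{-(3-2\gamma)}=\Theta\big(\rho_k\tau_k^{\gamma-1}\big).
\end{equation}
By \eqref{eq:growth}, the right side is bounded away from zero. Hence $\tau_k=O(k^{-1/(3-2\gamma)})$, which proves the bounds on $R_k$ and $\nm{\lambda_k}$. Moreover, $f(x_k)=\cL_k+\ip{\lambda_k}{r_k^\lambda}$, so \eqref{eq:growth} and \eqref{eq:Lbounds} give $|f(x_k)-f^*|=O(\tau_k^\gamma)$.

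\emph{Step 4: the lower bounds.} Suppose that no saddle point exists, so that $\gamma<1$. For small $\varepsilon>0$, take a minimizer in the definition of $\omega_\B(\varepsilon)$. By Hoffman's bound, it is within $O(\varepsilon)$ of a point $x_\varepsilon\in\X$ that satisfies the equality constraints exactly. Since $\varepsilon=o(\varepsilon^\gamma)$,
\[
f(x_\varepsilon)\le f^*-c\,\varepsilon^\gamma,\qquad g_i(x_\varepsilon)\le C\varepsilon\quad(i\le m_1).
\]
Let $\ell_k=\sum_{i\le m_1}\lambda_{k,i}$. By \eqref{eq:r} with $x'=x_\varepsilon$,
\[
\cL_k\le f^*-c\,\varepsilon^\gamma+C\ell_k\varepsilon+C\res(z_k).
\]
Combine this with the lower bound in \eqref{eq:Lbounds}, and put $\varepsilon=M\tau_k$. In terms of $A_k=\ell_k\tau_k^{1-\gamma}$ and $B_k=\res(z_k)/\tau_k$, we obtain
\begin{equation}\label{eq:M}
M^\gamma\le C\big(MA_k+B_k^\gamma+B_k\big).
\end{equation}
This holds for each fixed $M>0$ and all large $k$, with $C$ independent of $M$. Both $A_k$ and $B_k$ are bounded, by Steps~1 and~2. Choosing $M$ large in \eqref{eq:M} shows that $\liminf A_k>0$. Choosing $M$ small, and using $\gamma<1$, shows that $\liminf B_k>0$. Therefore
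\[
\res(z_k)=\Theta(\tau_k),\qquad\ell_k=\Theta(\tau_k^{\gamma-1}),\qquad\nm{\lambda_k}=\Theta(\tau_k^{\gamma-1}).
\]
Finally, \eqref{S4} gives $\rho_k\le C/\ell_k$ for large $k$, so $\rho_k=\Theta(\tau_k^{1-\gamma})$ by \eqref{eq:growth}. Then \eqref{eq:clock} gives $\tau_k=\Theta(k^{-1/(3-2\gamma)})$, and the three exact orders follow. \qed

\end{document}
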